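\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\bj}{{\bar\jmath}}
\newcommand{\ind}{\mathbf{1}}
\begin{document}

\title{Multicasting with a Relay Can Require\\ Continuous Auxiliary Random Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The compound multiple access channel with a relay is considered when the relay
cribs, that is, observes the past inputs of both transmitters without noise.
Decode-and-forward is then optimal, and the capacity region has a single-letter
description with two auxiliary random variables. It is shown that finite, and
even countable, alphabets for these variables can fail to reach the boundary.
For an explicit family of channels on fixed finite alphabets, the sum capacity
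is found in closed form. Only nonatomic auxiliaries attain it, and the best
auxiliaries with $k$ values lose $\Theta(k^{-2})$. The closed form contains a
dilogarithm. From this it is deduced that no finite-letter entropy formula with
bounded auxiliary alphabets gives the capacity region of every channel in the
family. The latter conclusion is also obtained for a rate-limited cognitive
relay with two receivers. On the positive side, with a cribbing relay, finite
alphabets suffice for one receiver and approximate the two-receiver region at
an explicit polynomial rate.
\end{abstract}

\section{Introduction}

Suppose that two base stations multicast to the same pair of users, and that a
relay is placed where it hears both stations perfectly. The relay loses nothing
by decoding. What remains to be decided is how each station divides its signal
between fresh information and cooperation with the relay. In a random code this
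choice is described by one auxiliary random variable per station, whose values
can be thought of as modes of cooperation. We ask how many modes are needed.

The setting is the compound multiple access channel (MAC) with a relay, or
cMACr, of G\"und\"uz, Simeone, Goldsmith, Poor and Shamai \cite{GS09,GS10}.
Their decode-and-forward (DF) region, their outer bound, and their capacity
region for a rate-limited cognitive relay all use two auxiliaries $U_1,U_2$,
independent given the time-sharing variable, that jointly drive the relay input.
They discuss when these variables can be omitted, but state the regions without
bounds on their alphabets. The usual support lemma does not supply such bounds.
Reducing $U_1$ requires constraints for every value of $U_2$, and conversely.

We show that this difficulty cannot be removed. We construct channels with a
noiselessly observing relay and input alphabets of sizes $12$, $12$ and $576$
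for which the sum capacity is attained by auxiliaries uniform on an interval,
and by no auxiliaries that have an atom. The loss with $k$ values is of exact
order $k^{-2}$. Rewriting the region does not help: any finite-letter entropy
formula with bounded alphabets gives the wrong sum capacity for all but
countably many members of our one-parameter family. The same holds for a family
of two-receiver channels with a rate-limited cognitive relay. In contrast, for
a noiselessly observing relay we prove a cardinality bound when there is one
receiver, and an explicit approximation bound when there are two.

Finite-letter formulas have been ruled out in various senses for channels with
memory \cite{Agarwal,BSP}, and there are undecidability results for general
networks \cite{Li}. Here the channel is memoryless and its capacity region is
known and computable. The closest result we know is due to Salek and Smith
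\cite{SS}, whose formula for the broadcast channel needs unbounded alphabets on
the Blackwell channel. As they point out, that channel has another formula with
bounded alphabets. In interactive computation, Braverman \emph{et al.}
\cite{BGPW} showed that the information cost of AND is approached at rate
$\Theta(r^{-2})$ in the number $r$ of rounds, so there the number of auxiliaries
grows. We know of no earlier discrete memoryless channel class in which a
standard single-letter region is the capacity region and yet every formula with
bounded alphabets fails.

Our construction uses the classical inequality between the two marginals of a
function with values in $[0,1]$ \cite{Lorentz,GKRS}. He, Sandomirskiy and Tamuz
\cite{HST} study this constraint for independent signals about one bit. They
show that convex rewards are then maximized by signals with at most three
values. We couple two bits through an expanding map, which makes a continuous
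solution the only optimal one. Forcing a continuous object by finitely many
conditions is in the spirit of finitely forcible graphons \cite{LS}.

Section \ref{s:model} fixes the model, and Section \ref{s:finite} contains the
positive results. The construction is analyzed in Section \ref{s:example}.
Section \ref{s:formula} treats the cognitive relay and arbitrary formulas, and
Section \ref{s:conc} closes with open questions.

\section{System Model}\label{s:model}

The channel $p(y_1,y_2|x_1,x_2,x_3)$ is memoryless and has finite alphabets.
The messages $W_1,W_2,W_3$ are independent and uniform, with rates
$R_1,R_2,R_3$ in nats. Transmitter $j\in\{1,2\}$ sends $X_j^n(W_j)$, the relay
holds $W_3$, and each receiver must decode all three messages. We write
$\bj=3-j$ and $m=\max\{|\mathcal X_1|,|\mathcal X_2|\}$, and $\|\cdot\|$ is the
$L^2$ norm.

\begin{defn}
The relay is \emph{cribbing} if it observes $Y_3=(X_1,X_2)$, so that $X_{3i}$
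is a function of $(W_3,X_1^{i-1},X_2^{i-1})$. The capacity region $\mathcal C$
is the closure of the set of rate triplets at which the average error
probability can be made to vanish.
\end{defn}

\begin{defn}
A distribution is \emph{admissible} if it factors as
\begin{equation}\label{adm}
p(q)\,p(u_1,x_1|q)\,p(u_2,x_2|q)\,p(x_3|u_1,u_2,q),
\end{equation}
where $Q$ is finite and $U_1,U_2$ take values in standard Borel spaces. Its
rate region consists of the nonnegative triplets such that, for
$j,l\in\{1,2\}$,
\begin{subequations}\label{reg}
\begin{align}
R_j&\le H(X_j|U_j,Q),\label{ra}\\
R_3&\le I(X_3;Y_l|X_1,X_2,U_1,U_2,Q),\label{rb}\\
R_\bj+R_3&\le I(X_\bj,X_3;Y_l|X_j,U_j,Q),\label{rc}\\
R_1+R_2+R_3&\le I(X_1,X_2,X_3;Y_l|Q).\label{rd}
\end{align}
\end{subequations}
The union of these regions subject to $|\mathcal U_1|,|\mathcal U_2|\le k$ is
denoted by $\mathcal R_k$.
\end{defn}

By Carath\'eodory's theorem eleven values of $Q$ suffice, so $\mathcal R_k$ is
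convex and compact. Each mutual information in (\ref{reg}) equals the entropy of
$Y_l$ given the conditioning variables, minus $H(Y_l|X_1,X_2,X_3)$.

\section{Finite Auxiliaries for a Cribbing Relay}\label{s:finite}

We first record that DF is optimal. This is a routine combination of
\cite{GS09} with the choice of auxiliaries used for cribbing encoders
\cite{WvdM}.

\begin{prop}\label{p:cap}
With a cribbing relay, $\mathcal C$ is the closure of $\bigcup_k\mathcal R_k$.
\end{prop}

\begin{IEEEproof}
The DF region of \cite{GS09}, \cite[Prop.~4.1]{GS10} is achievable. It consists
of (\ref{rb})--(\ref{rd}) together with
$R_j\le I(X_j;Y_3|U_j,X_\bj,X_3,Q)$ and
$R_1+R_2\le I(X_1,X_2;Y_3|U_1,U_2,X_3,Q)$. For $Y_3=(X_1,X_2)$ these last
conditions reduce to (\ref{ra}).

Conversely, given a code, let $Q$ be a uniform time index and
$U_j=X_j^{Q-1}$. Independence of the messages gives (\ref{adm}). The outputs
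depend on $W_j$ only through $X_j^n$, so Fano's inequality gives
$nR_j\le H(X_j^n)+o(n)$, which yields (\ref{ra}). For
$\mathcal S\subseteq\{1,2\}$, since all inputs are functions of the messages,
\begin{align*}
n\sum_{s\in\{1,2,3\}\setminus\mathcal S}R_s
&\le H(Y_l^n|W_{\mathcal S})-H(Y_l^n|W_1,W_2,W_3)+o(n)\\
&\le nH(Y_l|X_{\mathcal S},U_{\mathcal S},Q)-nH(Y_l|X_1,X_2,X_3)+o(n).
\end{align*}
This yields (\ref{rb})--(\ref{rd}).
\end{IEEEproof}

The next proposition shows that $\mathcal C$ can be computed to any accuracy,
and that rates obtained from continuous auxiliaries belong to $\mathcal C$.

\begin{prop}\label{p:approx}
Let $r\ge1$ be an integer, $k=(r+1)^{m-1}$ and
$\varepsilon=(m-1)\pi^2/(4r^2)$. If $(R_1,R_2,R_3)$ lies in $\mathcal C$, or in
the region of any admissible distribution, then
$((R_1-\varepsilon)^+,(R_2-\varepsilon)^+,R_3)\in\mathcal R_k$.
\end{prop}

\begin{IEEEproof}
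By Proposition \ref{p:cap} and compactness of $\mathcal R_k$, it suffices to
treat an admissible distribution. Number the letters of $\mathcal X_j$ from $1$,
and describe the law of $X_j$ given $(U_j,Q)$ by
$t_s=\Pr[X_j=s|X_j\ge s,U_j,Q]$, $s<|\mathcal X_j|$. This law is multilinear in
the $t_s$. Its entropy is $\sum_s h(t_s)\prod_{s'<s}(1-t_{s'})$, where $h$ is
the binary entropy.

Round each $t_s$, independently and without bias, to one of its two neighbors
in the grid $\{\sin^2(\pi i/2r):0\le i\le r\}$. Call the rounded vector $U_j'$.
Redraw $X_j$ from the law described by $U_j'$, and generate $X_3$ from
$(U_1,U_2,Q)$ as before. The law of $(Q,U_1,U_2,X_1,X_2,X_3)$ is unchanged, and
the distribution with auxiliaries $U_1',U_2'$ is admissible. Since
$U_j'-(X_j,U_j,Q)-Y_l$ is a Markov chain,
$H(Y_l|X_j,U_j',Q)\ge H(Y_l|X_j,U_j,Q)$. Hence the bound (\ref{rc}) does not
decrease. The same argument applies to (\ref{rb}), and (\ref{rd}) is unchanged.

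If $t\in(a,b)$ is rounded to $\hat t\in\{a,b\}$, then $h(t)-Eh(\hat t)$ is the
mean binary divergence of $\hat t$ from $t$. Bounding it by the $\chi^2$
divergence gives
\begin{align*}
h(t)-Eh(\hat t)&\le\frac{(t-a)(b-t)}{t(1-t)}
=1-\frac{ab}{t}-\frac{(1-a)(1-b)}{1-t}\\
&\le1-\Big(\sqrt{ab}+\sqrt{(1-a)(1-b)}\Big)^2=\sin^2\frac{\pi}{2r}.
\end{align*}
Thus the bound (\ref{ra}) decreases by at most $\varepsilon$.
\end{IEEEproof}

With one receiver no approximation is needed. The reason is that only nested
constraints matter, as in \cite{Jana}, so that the auxiliaries can be reduced
one after the other, as in \cite{KRPP}.

\begin{prop}\label{p:one}
With a cribbing relay and $Y_1=Y_2=Y$, we have $\mathcal C=\mathcal R_k$ for
$k=m|\mathcal Y|^2$.
\end{prop}

\begin{IEEEproof}
Let $v=(v_1,v_2,v_3,v_{13},v_{23},v_{123})$ list the bounds in (\ref{reg}),
indexed by the rates they constrain. Let $\mathcal V_k$ be the compact convex
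set of vectors obtained with at most $k$ values. For weights $w\ge0$, the
maximum of $w\cdot R$ under (\ref{reg}) is the minimum of $\mu\cdot v$ over
$\mu\ge0$ with $\sum_{\mathcal S\ni s}\mu_{\mathcal S}\ge w_s$ for all $s$. By
the minimax theorem,
\[
\max_{R\in\mathcal R_k}w\cdot R=\inf_\mu\max_{v\in\mathcal V_k}\mu\cdot v .
\]
Conditional independence gives
\[
v_{13}-v_3=I(X_1,U_1;Y|X_2,U_2,Q)\ge I(X_1,U_1;Y|Q)=v_{123}-v_{23}.
\]
Moving equal weight from $\mu_{13},\mu_{23}$ to $\mu_3,\mu_{123}$ keeps $\mu$
feasible and therefore does not increase $\mu\cdot v$. So the infimum can be
restricted to $\mu_{13}\mu_{23}=0$. It remains to show that, for such $\mu$,
larger finite alphabets do not increase the maximum of $\mu\cdot v$.

Say $\mu_{13}=0$. We may take $Q$ constant. Fix all conditional distributions.
Subject to the $|\mathcal Y|$ linear equations that fix $p(y)$, the objective
is affine in $p(u_1)$, so it has a maximizer supported on at most
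$|\mathcal Y|$ points. Next fix $p(y|x_1,u_1)$ for these points, which takes at
most $m|\mathcal Y|^2$ linear equations in $p(u_2)$. The objective is then
affine in $p(u_2)$ and has a maximizer with at most that many points.
\end{IEEEproof}

\begin{rem}
If the relay knows $W_1,W_2$ in advance, the capacity region is (\ref{reg})
without (\ref{ra}) \cite{GS09}. Replacing $U_j$ by $X_j$ then decreases no
bound, so no auxiliaries are needed, even with two receivers. See \cite{GuSi}
for reductions of this kind. The example below thus depends on having both a
second receiver and a relay that must learn the messages.
\end{rem}

\section{A Compound MAC with a Relay that Needs Continuous Auxiliaries}
\label{s:example}

Fix $0<\lambda\le1/400$. We define a channel $\mathsf W_\lambda$ with a
cribbing relay. The relay input is
\[
X_3=(L_1,L_2,S_1,S_2,T)\in\{0,1,2\}^2\times\{0,1\}^2\times\mathbb Z_{16}.
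\]
The input $x_j=(\ell,s_1,s_2)\in\{0,1,2\}\times\{0,1\}^2$ of transmitter $j$ is
viewed as a guess of $(L_j,S_1,S_2)$, with cost
\[
d_j(x_j,X_3)=\tfrac14\ind\{\ell\ne L_j\}+\lambda\ind\{s_1\ne S_1\}
+\lambda\ind\{s_2\ne S_2\}<\ln\tfrac43 .
\]
Receiver $j$ observes
\[
Y_j=(X_j,\;Z_j,\;T+N_j\bmod16),
\]
where $Z_1,Z_2,N_1,N_2$ are independent given the inputs and have the following
laws.
\begin{itemize}
\item With probability $1/2$, $Z_j=(L_\bj,S_\bj)$. Otherwise $Z_j$ consists of
a uniform element of $\{0,1,2\}$ and an independent bit with mean
$(L_j+S_j)/3$. The receiver is not told which case occurred.
\item The law of $N_j$ is the unique mixture of the point mass at $0$ and the
uniform law on $\mathbb Z_{16}$ whose entropy is
$\ln6-H(Z_j|X_3=x_3)+d_j(x_j,x_3)$. This number lies in $[0,\ln8]$ and does not
depend on $T$.
\end{itemize}
Each receiver hears only its own transmitter and the relay, so the channel
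satisfies the Markov conditions studied in \cite{GS09}. By construction,
\begin{equation}\label{noise}
H(Y_j|X_1,X_2,X_3)=\ln6+Ed_j .
\end{equation}
Put $\psi(a)=\ln(e^{-\lambda a}+e^{-\lambda(1-a)})$,
$\bar\psi=\int_0^1\psi(a)\,da$ and $\Lambda_0=\ln(1+2e^{-1/4})$. On $[0,1]$,
\begin{equation}\label{curv}
\tfrac34\lambda^2\le\psi''(a)
=\lambda^2\operatorname{sech}^2\big(\lambda(a-\tfrac12)\big)\le\lambda^2 .
\end{equation}
The sum capacity will be shown to equal
\begin{equation}\label{Sigma}
\Sigma(\lambda)=\ln16+\Lambda_0+2\bar\psi
=\ln16+\Lambda_0-\frac{3\lambda}2+\frac2\lambda\int_0^\lambda\ln(1+e^s)\,ds .
\end{equation}
The last integral is $-\mathrm{Li}_2(-e^\lambda)-\pi^2/12$.

The inner and outer bounds start from the same computation. Adding (\ref{ra})
to (\ref{rc}) with $l=j$ bounds the sum rate by
\[
\Gamma_j=H(X_j|U_j,Q)+I(X_\bj,X_3;Y_j|X_j,U_j,Q).
\]
Let $Q$ be constant, and define
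\[
A_j=E[S_j|U_j],\qquad B_j=1-E[S_\bj|U_j],\qquad
\pi_j(\ell)=\Pr[L_j=\ell|U_j].
\]
Let also $\kappa_j=\ln6-H(Z_j|U_j)\ge0$ and
$\Lambda(\pi)=\ln\sum_\ell e^{(\pi(\ell)-1)/4}$. Given $U_j$, the inputs $X_j$
and $X_3$ are independent. Hence $H(X_j|U_j)-Ed_j$ is maximized by the Gibbs
law
\begin{equation}\label{gibbs}
p(x_j|u_j)\propto\exp\big(-E[d_j(x_j,X_3)|U_j=u_j]\big),
\end{equation}
and its maximum is $E[\Lambda(\pi_j)+\psi(A_j)+\psi(B_j)]$. With (\ref{noise})
we obtain
\begin{equation}\label{Gam}
\Gamma_j\le\ln16-\kappa_j+E[\Lambda(\pi_j)+\psi(A_j)+\psi(B_j)].
\end{equation}

\begin{prop}\label{p:ach}
For $\mathsf W_\lambda$, the sum rate $\Sigma(\lambda)$ is attained in
(\ref{reg}) with $U_1,U_2$ uniform on $[0,1)$. For $k\ge3$, the region
$\mathcal R_k$ contains a triplet with sum at least
$\Sigma(\lambda)-2\lambda^2/k^2$.
\end{prop}

\begin{IEEEproof}
Let $\xi_1,\xi_2\in[0,1)$ and $T$ be independent and uniform, and set
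\[
L_j=\lfloor3\xi_j\rfloor,\qquad S_j=\ind\{\xi_\bj<3\xi_j-L_j\}.
\]
Take either $U_j=\xi_j$, or $U_j=\lfloor3r\xi_j\rfloor$ with
$r=\lfloor k/3\rfloor$. Draw $X_j$ from (\ref{gibbs}).

Given $\xi_j$, the label $L_\bj$ is uniform, $S_\bj$ is an independent bit with
mean $1-\xi_j$, and $(L_j+S_j)/3$ has mean $\xi_j$. Therefore $Z_j$ is uniform
and independent of $(U_j,X_j)$. Also $T+N_j$ is uniform and independent of
$(U_1,U_2,X_1,X_2,Z_j)$. Let
\[
H_0=H(X_j|U_j),\qquad G_0=\ln16-Ed_j,
\]
which by symmetry do not depend on $j$. Since $0\le d_j<\ln\frac43$, each
probability in (\ref{gibbs}) is at most $1/9$, and
$\ln9\le H_0\le\ln12<G_0$.

The bound (\ref{rb}) is at least $G_0-\ln6$. The bound (\ref{rc}) equals $G_0$
for $l=j$, and is at least $H_0+G_0-\ln6$ for $l\ne j$. The bound (\ref{rd}) is
at least $H_0+G_0$. Hence $(H_0,H_0,G_0-H_0)$ satisfies (\ref{reg}). As $L_j$
is a function of $U_j$, its sum is
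\[
H_0+G_0=\ln16+\Lambda_0+E\psi(A_j)+E\psi(B_j).
\]
For $U_j=\xi_j$, both $A_j=3\xi_j-L_j$ and $B_j=\xi_j$ are uniform, and the sum
is $\Sigma(\lambda)$. In the quantized case they are uniform on the midpoints
of $r$ and $3r$ equal cells, respectively. By (\ref{curv}) and $r\ge k/5$, the
loss is at most
$\frac{\lambda^2}{24}(r^{-2}+(3r)^{-2})\le2\lambda^2/k^2$.
\end{IEEEproof}

We now turn to the outer bound. For a random variable $A\in[0,1]$ with quantile
function $a$ and distribution function $F$, define $\delta(A)\ge0$ by
\[
\delta(A)^2=\int_0^1(a(t)-t)^2dt=\int_0^1(F(t)-t)^2dt .
\]
Both integrals equal the integral of $2|x-y|$ over the area between the graph
of $F$ and the diagonal. The first shows that $\delta(A)$ is the quadratic
Wasserstein distance to the uniform law, that is, the minimum of $\|A-\xi\|$
over couplings with a uniform $\xi$. In particular,
$\delta(A')\le\delta(A)+\|A-A'\|$.

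\begin{prop}\label{p:bit}
Let $U,U'$ be independent and let $S$ be a bit jointly distributed with them.
Put $A=E[S|U]$ and $B=1-E[S|U']$. Then
\[
E\psi(A)+E\psi(B)-2\bar\psi\le
\frac{\lambda^2}4\big(5\,\delta(B)^2-\delta(A)^2\big).
\]
\end{prop}

\begin{IEEEproof}
Let $a$ be the quantile function of $A$ and $F$ the distribution function of
$B$. Write $\alpha=\delta(A)$ and $\beta=\delta(B)$. After adjoining
independent randomness to $U$, we have $A=a(\xi)$ for a uniform $\xi$ that is a
function of $U$. Conditioning on $U'$ gives the marginal inequality of
\cite{Lorentz,GKRS},
\[
\int_t^1a=E[S\,\ind\{\xi>t\}]\le E\min\{1-t,1-B\}=\int_t^1F,
\]
with equality at $t=0$. Since $\psi'(a(t))$ is nondecreasing, it follows that
$\int_0^1\psi'(a)(F-a)\ge0$. Taylor's formula and (\ref{curv}) give
\[
\int_0^1\psi(F)\ge E\psi(A)+\tfrac38\lambda^2\|F-a\|^2
\ge E\psi(A)+\tfrac38\lambda^2(\alpha-\beta)^2 .
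\]
Expanding instead around $t$ and integrating by parts gives
\[
\int_0^1\psi(F)\le\bar\psi+\int_0^1\psi'(t)(F(t)-t)\,dt
+\tfrac12\lambda^2\beta^2
=2\bar\psi-E\psi(B)+\tfrac12\lambda^2\beta^2 .
\]
Combine the two bounds and use $(\alpha-\beta)^2\ge\frac23\alpha^2-2\beta^2$.
\end{IEEEproof}

Thus a pair $(A,B)$ does as well as the uniform pair only if
$\delta(A)\le\sqrt5\,\delta(B)$. The output $Z_j$ forces $B_j$ to be close to
$(L_j+A_j)/3$, which divides the distance from uniformity by $3$. Since
$\sqrt5<3$, passing through both users forces the distance to zero. The next
proposition makes this precise. Write $\rho(U)=\sum_u\Pr[U=u]^3$, the sum being
over the atoms of $U$, and let $\rho(U|Q)$ be the average of this quantity over
the conditional laws given $Q$.

\begin{prop}\label{p:outer}
For $\mathsf W_\lambda$, every admissible distribution satisfies
\[
\frac{\Gamma_1+\Gamma_2}2\le\Sigma(\lambda)
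-\frac{\lambda^2}{576}\big(\rho(U_1|Q)+\rho(U_2|Q)\big).
\]
\end{prop}

\begin{IEEEproof}
Both sides are averages over $Q$, so let $Q$ be constant.

\emph{Step 1: Penalties.} Let $\hat L_j$ be a most likely value of $L_j$ given
$U_j$, and let $\epsilon_j=\Pr[\hat L_j\ne L_j]$. For $p\in[0,1]$, strong
convexity gives $e^{p/4}\le1+p(e^{1/4}-1)-p(1-p)/32$. Sum this over the entries
of $\pi_j$, and use $1-\sum_\ell\pi_j(\ell)^2\ge1-\max_\ell\pi_j(\ell)$ and
$32(2+e^{1/4})<110$. The result is
$E\Lambda(\pi_j)\le\Lambda_0-\epsilon_j/110$.

Let $\tau_j$, a function of $U_j$, be the total variation distance from the law
of $Z_j$ given $U_j$ to the uniform law. Pinsker's inequality gives
$2\|\tau_j\|^2\le\kappa_j$. Set
\[
\eta=6\max_j\|\tau_j\|+3\max_j\sqrt{\epsilon_j},
\]
so that $\eta^2\le\sum_j(36\kappa_j+18\epsilon_j)$. Then (\ref{Gam}) yields
\begin{equation}\label{step1}
\Gamma_1+\Gamma_2-2\Sigma(\lambda)\le\Delta_1+\Delta_2-\frac{\eta^2}{1980},
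\qquad \Delta_j=E\psi(A_j)+E\psi(B_\bj)-2\bar\psi .
\end{equation}

\emph{Step 2: Consequences of a nearly uniform $Z_\bj$.} Put
$V_j=E[L_j+S_j|U_j]/3$ and $p_{j\ell}=\Pr[\hat L_j=\ell]$. For $p_{j\ell}>0$,
define the following function of $U_\bj$:
\[
B_{\bj\ell}=1-E[S_j|U_\bj,\hat L_j=\ell].
\]
Since $\hat L_j$ is independent of $U_\bj$, we have
$B_\bj=\sum_\ell p_{j\ell}B_{\bj\ell}$. Given $U_\bj$, compare the
probabilities of the events $Z_\bj\in\{\ell\}\times\{0,1\}$ and
$Z_\bj=(\ell,1)$ with $1/3$ and $1/6$. This gives
\begin{align*}
\big|3\Pr[L_j=\ell|U_\bj]-1\big|&\le6\tau_\bj,\\
\big|3\Pr[L_j=\ell,S_j=1|U_\bj]-(1-V_\bj)\big|&\le6\tau_\bj .
\end{align*}
Replacing $L_j$ by $\hat L_j$ changes either probability by at most
$\Pr[\hat L_j\ne L_j|U_\bj]$, whose norm is at most $\sqrt{\epsilon_j}$. Hence
$|3p_{j\ell}-1|\le\eta$ for every $\ell$. When $p_{j\ell}>0$ we also get
$\|3p_{j\ell}(1-B_{\bj\ell})-(1-V_\bj)\|\le\eta$, and therefore
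\begin{equation}\label{step2}
\|B_{\bj\ell}-V_\bj\|\le2\eta .
\end{equation}

\emph{Step 3: Contraction.} Let $\alpha_{j\ell}$ be the value of $\delta$ for
the law of $A_j$ given $\hat L_j=\ell$, and let
$\alpha_j^2=\sum_\ell p_{j\ell}\alpha_{j\ell}^2$. Coupling optimally for each
$\ell$ gives a uniform $\xi$, independent of $\hat L_j$, with
$\|A_j-\xi\|=\alpha_j$. Put $\tilde V=(\hat L_j+\xi)/3$. Its distribution
function is piecewise linear. At the break points $1/3$ and $2/3$ it differs
from the identity by $|p_{j0}-\frac13|$ and $|p_{j2}-\frac13|$, so
$\delta(\tilde V)\le\eta/3$. Moreover,
$\|V_j-\tilde V\|\le(\alpha_j+2\sqrt{\epsilon_j})/3$. Thus
$\delta(V_j)\le\alpha_j/3+\eta$ for both $j$. With (\ref{step2}),
\begin{equation}\label{step3}
\delta(B_{\bj\ell})^2\le\Big(\frac{\alpha_\bj}3+3\eta\Big)^2
\le\frac{\alpha_\bj^2}6+27\eta^2 .
\end{equation}

\emph{Step 4: Combining the two users.} Conditioned on $\hat L_j=\ell$, the
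auxiliaries remain independent and the law of $U_\bj$ is unchanged. Apply
Proposition \ref{p:bit} to $(U_j,U_\bj,S_j)$ under this conditioning, and
average over $\ell$. Convexity of $\psi$ and (\ref{step3}) give
\[
\Delta_j\le\frac{\lambda^2}4
\Big(\frac56\alpha_\bj^2+135\eta^2-\alpha_j^2\Big).
\]
Since $\lambda\le1/400$, we have $\frac{135}2\lambda^2<\frac1{1980}$. So
(\ref{step1}) becomes
\begin{equation}\label{step4}
\Gamma_1+\Gamma_2\le2\Sigma(\lambda)
-\frac{\lambda^2}{24}(\alpha_1^2+\alpha_2^2).
\end{equation}

\emph{Step 5: Atoms.} Consider an atom of $U_j$ of mass $q$ on which
$\hat L_j=\ell$. It makes the conditional quantile function of $A_j$ constant
on an interval of length $q/p_{j\ell}$. Different atoms with the same label can
be assigned disjoint intervals. Such an interval contributes at least
$(q/p_{j\ell})^3/12$ to $\alpha_{j\ell}^2$, and hence at least $q^3/12$ to
$\alpha_j^2$. Thus $\alpha_j^2\ge\rho(U_j)/12$, and (\ref{step4}) completes the
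proof.
\end{IEEEproof}

The inner and outer bounds match, which gives our first main result.

\begin{thm}\label{t:main}
For $0<\lambda\le1/400$, the sum capacity of $\mathsf W_\lambda$ is
$\Sigma(\lambda)$. In every admissible distribution that attains it, both $U_1$
and $U_2$ are nonatomic. For $k\ge3$,
\[
\frac{\lambda^2}{288\,k^2}\le
\Sigma(\lambda)-\max_{\mathcal R_k}(R_1+R_2+R_3)\le\frac{2\lambda^2}{k^2}.
\]
\end{thm}

\begin{IEEEproof}
Combine Propositions \ref{p:cap}, \ref{p:ach} and \ref{p:outer}, noting that
$\rho\ge k^{-2}$ for any law on $k$ points.
\end{IEEEproof}

\begin{rem}
The relay's own message is not the cause. Take $H_0,G_0$ from the continuous
solution, and add the constant $G_0-H_0\le\ln\frac{16}9$ to the entropy of each
$N_j$, which keeps it below $\ln16$. The same proofs show that $(H_0,H_0,0)$
lies in the capacity region of the new channel, and that Proposition
\ref{p:outer} holds with $2H_0$ in place of $\Sigma(\lambda)$. So the largest
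symmetric rate with $R_3=0$ also needs nonatomic auxiliaries.
\end{rem}

\section{Cognitive Relays and Formulas with Bounded Alphabets}\label{s:formula}

We first transfer the example to the limited-capacity cognition model of
\cite{GS09}, with two receivers. The relay now has no channel output. Before
transmission, transmitter $j$ sends it a function $M_j$ of $W_j$ taking at most
$e^{nc}$ values, and $X_3^n$ is a function of $(M_1,M_2,W_3)$. We take
$c=\ln12$.

Identify $\mathcal X_j$ with $\mathbb Z_{12}$. Give transmitter $j$ an extra
input $X_j'\in\mathbb Z_{12}$ and the relay an extra input
$T'\in\mathbb Z_{12}$. The channel $\mathsf W_\lambda'$ has outputs
\[
Y_j'=(Y_j,\;X_j',\;X_\bj+T'\bmod12).
\]

\begin{prop}\label{p:cog}
For $0<\lambda\le1/400$, the sum capacity of $\mathsf W_\lambda'$ with links of
capacity $c=\ln12$ is $\Sigma(\lambda)+2c$.
\end{prop}

\begin{IEEEproof}
For achievability, use the quantized distribution of Proposition \ref{p:ach},
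with $X_1',X_2',T'$ independent and uniform, in the superposition code of
\cite{GS09,GS10}. Split $W_j$ into $M_j$, of rate $c$ and carried by $U_j^n$,
and a private part of rate $H_0$ superposed on $U_j^n$. The relay superposes
$W_3$, of rate $G_0-H_0$, on $(U_1^n,U_2^n)$. Reduce all rates by an
arbitrarily small amount.

Receiver 1 recovers $W_1$ from $(X_1^n,X_1'^n)$, because
$H(X_1,X_1'|U_1)=H_0+c$. It then decodes the rest by joint typicality. The
error events, with the rates involved and the corresponding conditional mutual
informations, are as follows.
\begin{center}
\begin{tabular}{lll}
Wrong index & Rate & Mutual information\\\hline
private part of $W_2$ only & $H_0$ & $H_0$\\
$W_3$, with $M_2$ correct & at most $G_0$ & at least $G_0-\ln6+c$\\
$M_2$ & $G_0+c$ & $G_0+c$
\end{tabular}
\end{center}
The packing lemma applies in each case, and receiver 2 is symmetric. The sum
rate $H_0+G_0+2c$ tends to $\Sigma(\lambda)+2c$ as the quantization is refined.

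For the converse, take $U_j=M_j$ and a uniform time index $Q$. This is
admissible. Given $(M_j,W_\bj,W_3)$, the output of receiver $\bj$ depends on
$W_j$ only through $X_j^n$. Hence
\[
R_j\le c+H(X_j|U_j,Q)+o(1).
\]
At receiver $j$, given $W_j$, the second output component is known and the
third has entropy at most $c$ per symbol. As in Proposition \ref{p:cap},
\[
R_\bj+R_3\le c+I(X_\bj,X_3;Y_j|X_j,U_j,Q)+o(1).
\]
The sum rate is thus at most $\Gamma_j+2c+o(1)$ for both $j$, and Proposition
\ref{p:outer} applies.
\end{IEEEproof}

Theorem \ref{t:main} leaves open whether different auxiliaries, or a fixed
number of channel uses, could give a description with bounded alphabets. We
exclude this next.

\begin{defn}
Fix the channel alphabets. A \emph{bounded formula} is a condition on the rates
and the transition probabilities, built with finitely many Boolean operations
and quantifiers over real variables. Its basic statements are polynomial
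inequalities, with real coefficients, in the variables and in entropies of
probability vectors formed from them.
\end{defn}

This covers any fixed number of channel uses and of auxiliaries on fixed finite
alphabets. It allows Markov constraints, unions and intersections over
distributions, convex hulls and closures.

Every bounded formula defines a set that is first-order definable, with real
parameters, in $\mathbb R_{\exp}=(\mathbb R,+,\cdot,<,\exp)$. We use the
following result of Jones and Wilkie \cite[Sec.~4]{JW}, which rests on Wilkie's
theorem \cite{Wilkie}.

\emph{Implicit definition theorem.} Let $f$ be a function on an interval,
definable in $\mathbb R_{\exp}$. After finitely many points are removed, the
following holds on each remaining open interval. The function $f$ is one
coordinate of a smooth map $z(t)\in\mathbb R^r$ that solves $r$ equations
\[
P_i(t,z_1,\dots,z_r,e^t,e^{z_1},\dots,e^{z_r})=0,
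\]
where the $P_i$ are real polynomials and the Jacobian of the system with
respect to $z$ is nonsingular along the solution. In particular, $z(t)$ is real
analytic.

\begin{thm}\label{t:formula}
Any given bounded formula yields the correct sum capacity of
$\mathsf W_\lambda$ for at most countably many $\lambda\in(0,1/400]$. The same
holds for $\mathsf W_\lambda'$ with links of capacity $\ln12$. Hence, on these
alphabets, no bounded formula describes the two-receiver capacity region with a
cribbing relay, or with a rate-limited cognitive relay.
\end{thm}

\begin{IEEEproof}
The transition probabilities are definable functions of $\lambda$. So is the
supremum of the sum rates allowed by the formula, which we set to $0$ where it
is not finite. Suppose that it is correct for uncountably many $\lambda$. Being
piecewise analytic, it is then correct on an interval. By (\ref{Sigma}),
Theorem \ref{t:main} and Proposition \ref{p:cog}, the function
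\[
f(t)=\int_0^tg(s)\,ds,\qquad g(t)=\ln(1+e^t),
\]
is definable on that interval. We show that this is impossible. This is a
version of the classical fact that the dilogarithm is not elementary (compare
\cite{Risch}), and we prove it with the differential forms of Ax \cite{Ax}.

Apply the implicit definition theorem to $f$, and adjoin the unknown $g$ with
the equation $e^g=1+e^t$. The system stays nonsingular. Number the functions so
that $z_0=t$, $z_1=g$ and $z_2=f$. Let $\mathbb K$ be the field of meromorphic
functions generated over $\mathbb R$ by all $z_i$ and $e^{z_i}$. Implicit
differentiation shows that $\mathbb K$ is closed under $D=d/dt$. Put $u=e^t$.
In the space $\Omega$ of differentials of $\mathbb K$ over $\mathbb R$, let
\[
\omega_i=dz_i-\frac{d(e^{z_i})}{e^{z_i}},\qquad\text{so that}\qquad
\omega_0=dt-\frac{du}u,\quad\omega_1=dg-\frac{du}{1+u}.
\]
Taking differentials of the equations and inverting the Jacobian expresses each
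$dz_i$ through $dt$ and the forms $\omega_0,\omega_1,\dots$. Hence $du/u$ and
the $\omega_i$ span $\Omega$.

The functions $u$, $\ln u$ and $\ln(1+u)$ are algebraically independent, as one
sees by continuing a polynomial relation around $u=0$ and $u=-1$. Therefore
$du/u,\omega_0,\omega_1$ are linearly independent. Extend them to a basis of
$\Omega$ using other $\omega_i$. The dual basis consists of $\mathbb R$-linear
derivations of $\mathbb K$. Its first element is $D$, because $(du/u)(D)=1$ and
all $\omega_i(D)=0$. Call the next two $\partial_0$ and $\partial_1$. They
satisfy
\[
\partial_0t=1,\qquad\partial_0g=0,\qquad\partial_1g=1 .
\]
Every basis form $\omega$ is closed, so
$\omega([\partial,\partial'])
=\partial(\omega(\partial'))-\partial'(\omega(\partial))=0$ for any two
elements of the dual basis. These derivations therefore commute. From $Df=g$ we
get $D\partial_0f=0$ and $D\partial_1f=1$. Hence $\partial_0f$ and
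$\partial_1f-t$ are real constants. It follows that $\partial_1\partial_0f=0$
and $\partial_0\partial_1f=1$, a contradiction.
\end{IEEEproof}

\begin{rem}
There are countably many bounded formulas with rational coefficients. So for all
but countably many $\lambda$, none of them is correct for $\mathsf W_\lambda$,
even if the block length and the alphabet sizes are chosen for that one channel.
\end{rem}

\section{Conclusions}\label{s:conc}

With a cribbing relay, the cMACr has a single-letter capacity region that can be
computed to any accuracy, and finite auxiliaries describe it exactly when there
is one receiver. We have shown that a second receiver can force both auxiliaries
to be continuous, and can place the sum capacity beyond every entropy formula
with bounded alphabets. The latter also happens with a rate-limited cognitive
relay. The gaps in our example are numerically small, and we have not minimized
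its alphabets. We do not know whether continuous auxiliaries can be necessary
with binary transmitter inputs, or whether the exponent in the loss
$O(k^{-2/(m-1)})$ of Proposition \ref{p:approx} is the best possible.

\end{document}
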